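# The State Cost of Delay-Robustness in Supervisor Localization of Timed Discrete-Event Systems with Overflow-Free Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Cai, Gan and Wonham showed how to test whether given local controllers of a timed discrete-event system tolerate a communication delay of $d$ *ticks*. We ask how large a local controller must be to tolerate that delay. We consider one agent that receives $k$ events through $k$ single-event channels which never overflow. All other communication is instantaneous, and the agent's controller disables events but neither preempts *tick* nor marks states. Fix a system in which each finite delay is tolerated by some controller. First, for $k=1$, either one finite controller tolerates unbounded delay, or the smallest controller for delay $d$ has $\Theta(\log d)$ bits of memory. Next, for each $k\ge2$, $O(d^k)$ bits always suffice, and some two-agent system needs $\Omega(d^k)$ bits. Whether each finite delay can be tolerated is decidable in polynomial time for $k=1$, and undecidable for $k\ge 2$. Finally, a batch gate example shows that with one channel the least number of states can be $\Theta(d^r)$ for any integer $r\ge1$.

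## I. Introduction

Supervisor localization [1], [2] replaces the monolithic supervisor of a discrete-event system (DES) by local controllers attached to the individual agents. Much of its appeal is that these controllers are usually small. Their correctness, however, depends on an instantaneous exchange of events, which a network cannot provide.

Zhang, Cai, Gan and Wonham addressed this point with *delay-robustness*, first for untimed DES [3] and then [4] for the timed DES (TDES) of Brandin and Wonham [5]. In [4] each delayed event has a channel of its own, delay is measured in *ticks*, and an algorithm finds the largest delay that leaves the controlled behavior unchanged. The property is ascribed to the monolithic supervisor, but what is tested is one particular localization of it. Localizations are not unique, and a larger controller may tolerate a delay that a smaller one cannot.

In this paper we fix the plant and the supervisor, and ask how the state size $M(d)$ of the smallest local controller tolerating delay $d$ grows with $d$. One agent receives $k$ events with delay, and all other communication is instantaneous. Only that agent's disabling action is redesigned; preemption and marking are assumed not to depend on the delayed signals. We combine the bounded-delay and multi-capacity channels of [4], letting the capacity grow with $d$ so that no channel overflows. Our results therefore do not concern channels of a fixed capacity.

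In this setting there is a sharp difference between one channel and two.

| | $k=1$ | each $k\ge2$ |
|---|---|---|
| Memory $\log_2 M(d)$, if finite for all finite $d$ | $O(1)$ or $\Theta(\log d)$ | $O(d^k)$, attained by some system |
| Deciding if $M(d)$ is finite for all finite $d$ | polynomial time | undecidable |

The observations made during $d$ ticks occupy only $O(d)$ bits. With two channels, a controller may thus need far more memory than a full record of the delay window. For $k\ge2$ we also show that the existence of a finite controller tolerating unbounded delay is undecidable, and that the best delay bound over all controllers, when finite, has no computable upper bound. For a given localization and a unit-capacity channel, by contrast, [4, Lemma 2] gives an explicit bound.

Control under a *prescribed* delay bound has been treated by observability conditions [6], by localization under partial observation [7], and by synthesis on a networked plant [8]. We know of no earlier determination of how the smallest controller grows with the delay. In our model the usual subset construction over plant and channels gives only a doubly exponential bound (Remark 1). Undecidability under unbounded delay is known when several controllers are to be designed and the queues carry several event labels [9], [10]. Here there is a single unknown controller, and each channel is just a counter. For finite safety games under delayed control, winning under a certain exponential delay implies winning under every delay [11]; our problem has no computable threshold of that kind when $k\ge2$. Techniques adapted from elsewhere are credited where they are used.

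Sect. II sets up the model, and Sect. III proves the general upper bound. Sect. IV treats one channel and Sect. V treats several. Sect. VI presents the batch gate, and Sect. VII concludes. The lemmas are proved in the appendices.

## II. Supervisor Localization of TDES with Overflow-Free Channels

### A. Preliminaries on TDES and Localization

A TDES is a finite deterministic generator whose alphabet contains the clock event $tick$. We write $L(\cdot)$ and $L_m(\cdot)$ for closed and marked behavior, $\|$ for synchronous product, and $|s|_\sigma$ for the number of occurrences of $\sigma$ in $s$. In $\mathbb Z^k$, the unit vectors are $e_1,\dots,e_k$, their sum is $\mathbf 1$, and the order is componentwise.

The plant $\mathbf G$, over $\Sigma$, is a product of agents that share only $tick$. As in [5], it has no $tick$-free cycle. Hence there is $b\ge1$ such that no event occurs more than $b$ times without an intervening $tick$. Let
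$$\mathbf{SUP}=(X,\Sigma,\xi,x_0,X_m),\qquad n:=|X|\ge1,$$
be a nonblocking monolithic supervisor. Localization [2] yields local controllers, which disable prohibitible events, and local preemptors, which preempt $tick$.

Fix an agent, the *receiver*, and let $\Delta$ be its set of prohibitible events. Fix distinct *channeled events* $\sigma_1,\dots,\sigma_k\ne tick$ of other agents. Let $\mathbf R$, with $n_R$ states, be the product of $\mathbf G$, all local preemptors, and the local controllers of the other agents. Since $\mathbf R$ enforces everything except the disablement of $\Delta$,
$$L(\mathbf{SUP})\subseteq L(\mathbf R)\subseteq L(\mathbf G),\tag{1}$$
$$u\in L(\mathbf{SUP}),\ \beta\notin\Delta,\ u\beta\in L(\mathbf R)\ \Rightarrow\ u\beta\in L(\mathbf{SUP}).\tag{2}$$
We assume that the receiver's preemptors, if any, do not use channeled events, so that delay does not alter $\mathbf R$. We also assume that marking is done by $\mathbf R$:
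$$L_m(\mathbf{SUP})=L(\mathbf{SUP})\cap L_m(\mathbf R).\tag{3}$$
We call these data a *system with $k$ channels*.

All our examples are built as follows. Let $K$ be a nonempty prefix-closed regular language over $\Lambda\,\dot\cup\,\{\alpha\}$, where $\Lambda$ contains the channeled events. One agent owns $\Lambda$, and the receiver owns $\Delta=\{\alpha\}$. Each agent has one activity, at which its events are selflooped. All these events are prohibitible and not forcible, with time bounds $(1,\infty)$, and all states are marked. Thus $tick$ is always eligible, and any other event is eligible iff a $tick$ has occurred since its last occurrence (or since the start). In particular $b=1$.

Let $L(\mathbf{SUP})=L_m(\mathbf{SUP})$ consist of the strings of $L(\mathbf G)$ that lie in $K$ once ticks are erased. This language is controllable, so $\mathbf{SUP}$ is the optimal supervisor for the specification $K$. Let $\mathbf R$ be the product of $\mathbf G$ with a generator of $K$ in which $\alpha$ is selflooped wherever it is undefined. Then (1)–(3) hold, and $\mathbf R$ permits $\alpha$ whenever $\mathbf G$ does. We call this two-agent system the *system of $K$*.

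### B. Channel Model and Robust Local Controllers

Let $d\in\{1,2,\dots\}\cup\{\infty\}$, and let the *signal event* $\sigma_l'$ denote the receipt of $\sigma_l$. A state of the channel $\mathbf{CH}^l_d$ is a queue of message ages.

- Event $\sigma_l$ appends the age $0$.
- Event $\sigma_l'$ removes the oldest entry, and requires a nonempty queue.
- Event $tick$ adds one to every age, and requires all ages to be less than $d$.

The empty queue is the initial state and the only marker state. For finite $d$, a channel fed by $\mathbf G$ holds at most
$$h:=b(d+1)$$
messages, so it is in effect a finite channel of capacity $h$.

Let $\Sigma':=\Sigma\cup\{\sigma_1',\dots,\sigma_k'\}$. On $\Sigma'^*$, let the projection $P$ erase the signal events, and let $V$ erase the channeled events. Thus $Ps$ is what the plant does, and the *view* $Vs$ is what the receiver sees.

A *local controller* is a deterministic generator $\mathbf{LOC}$ over $\Sigma'-\{\sigma_1,\dots,\sigma_k\}$ in which all states are marked and every event outside $\Delta$ is defined at every state. It represents the receiver's whole disabling logic. As an aid to proofs we allow infinite state sets. The channeled behavior is
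$$\mathbf{SUP}'_d:=\mathbf R\,\|\,\mathbf{LOC}\,\|\,\mathbf{CH}^1_d\,\|\cdots\|\,\mathbf{CH}^k_d .$$

**Definition 1.** $\mathbf{LOC}$ is *$d$-robust* if
$$PL(\mathbf{SUP}'_d)=L(\mathbf{SUP}),\qquad PL_m(\mathbf{SUP}'_d)=L_m(\mathbf{SUP}),\tag{4}$$
and, for all $s\in L(\mathbf{SUP}'_d)$ and $w\in\Sigma^*$,
$$(Ps)w\in L_m(\mathbf{SUP})\ \Rightarrow\ (\exists v)\ Pv=w\ \ \&\ \ sv\in L_m(\mathbf{SUP}'_d).\tag{5}$$

These are the correctness and completeness conditions of [4]. The remaining condition of [4], that a channel never block its input, holds here automatically.

A *$d$-history* is a string $s\in\Sigma'^*$ that all the channels $\mathbf{CH}^l_d$ permit and that satisfies $Ps\in L(\mathbf{SUP})$. A *history* is an $\infty$-history. Its *backlog* $p(s)\in\mathbb N^k$ has coordinates $|s|_{\sigma_l}-|s|_{\sigma_l'}$, and $s$ is *settled* if $p(s)=0$. Every history with at most $d$ ticks is a $d$-history.

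**Lemma 1.** *$\mathbf{LOC}$ is $d$-robust iff the following hold for every $\alpha\in\Delta$ and every $d$-history $s$ with $Vs\in L(\mathbf{LOC})$.*

**(S)** *If $(Vs)\alpha\in L(\mathbf{LOC})$ and $(Ps)\alpha\in L(\mathbf R)$, then $(Ps)\alpha\in L(\mathbf{SUP})$.*

**(C)** *If $s$ is settled and $(Ps)\alpha\in L(\mathbf{SUP})$, then $(Vs)\alpha\in L(\mathbf{LOC})$.*

The proof is in Appendix A. Thus a controller may withhold a legal event while messages are in transit, but must release it once they have all arrived. It is never told when that has happened.

## III. State Cost of Bounded Delay-Robustness

**Definition 2.** The *state cost* $M(d)$ is the least state size of a finite $d$-robust local controller, or $\infty$ if there is none. The *best delay bound* $d^*$ is the supremum of the finite $d$ with $M(d)<\infty$, or $0$ if there is no such $d$.

By Lemma 1, a $d$-robust controller is robust for every smaller delay, so $M$ is nondecreasing. The statement $d^*=\infty$ allows a different controller for each delay. It is weaker than $M(\infty)<\infty$.

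The following controller ignores message ages, and enables an event only when some settled history calls for it. This least permissive rule is in the spirit of the infimal observable superlanguage [12].

**Algorithm 1** (for finite $d$)

1. Let $Z:=X\times\{0,\dots,h\}^k$. For $S\subseteq Z$, let $\mathrm{cl}(S)$ be its closure under the moves $(x,p)\mapsto(\xi(x,\sigma_l),p+e_l)$ that are defined and stay in $Z$.
2. Take all subsets of $Z$ as states, with initial state $\mathrm{cl}\{(x_0,0)\}$.
3. On $\sigma_l'$, move from $S$ to $\mathrm{cl}\{(x,p-e_l):(x,p)\in S,\ p_l\ge1\}$. On any other event $\beta$, move to $\mathrm{cl}\{(\xi(x,\beta),p):(x,p)\in S,\ \xi(x,\beta)\text{ defined}\}$.
4. For $\alpha\in\Delta$, keep the $\alpha$-transition at $S$ only if $\xi(x,\alpha)$ is defined for some $(x,0)\in S$.

**Proposition 1.** *Suppose that a system with $k$ channels has a $D$-robust local controller, finite or not, for every finite $D$. Then for every finite $d$ the output of Algorithm 1 is $d$-robust. Hence $d^*=\infty$ and*
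$$\log_2M(d)\le n\,\bigl(b(d+1)+1\bigr)^k .$$

*Proof:* Let $\mathbf{LOC}$ be the output. By induction, its state after $v\in L(\mathbf{LOC})$ is the set of pairs $(\xi(x_0,Pt),p(t))$, where $t$ ranges over the histories with view $v$ whose backlog never leaves $\{0,\dots,h\}^k$. These include all $d$-histories with view $v$, so (C) holds.

For (S), let $s$ be a $d$-history with $(Vs)\alpha\in L(\mathbf{LOC})$ and $(Ps)\alpha\in L(\mathbf R)$. Choose $D>|s|_{tick}$ and a $D$-robust controller $\mathbf{LOC}^\circ$. We show by induction that every prefix of $(Vs)\alpha$ lies in $L(\mathbf{LOC}^\circ)$.

Only a prefix $v\beta$ with $\beta\in\Delta$ needs an argument. By Step 4 there is a settled history $t$ with $Vt=v$ and $(Pt)\beta\in L(\mathbf{SUP})$. It has fewer than $D$ ticks, so it is a $D$-history. Condition (C) for $\mathbf{LOC}^\circ$ gives $v\beta\in L(\mathbf{LOC}^\circ)$.

Since $s$ is also a $D$-history, (S) for $\mathbf{LOC}^\circ$ now gives $(Ps)\alpha\in L(\mathbf{SUP})$. ∎

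*Remark 1* (A single delay bound). Fix a finite $d$, and modify Algorithm 1 to record full channel states in place of backlogs. It then tracks exactly the $d$-histories, using at most $2^{n(b+1)^{k(d+1)}}$ states. The proof above, with $D=d$, shows that this controller is $d$-robust whenever any controller is. Its robustness is a finite check by Lemma 1. So for given finite $d$ it is decidable whether $M(d)<\infty$.

## IV. One Channel: Polynomial State Cost

Let $k=1$, write $\sigma=\sigma_1$, and let $\pi$ erase both $\sigma$ and $\sigma'$.

**Definition 3.** An *inversion* consists of $u,\tilde u\in L(\mathbf{SUP})$ and $\alpha\in\Delta$ such that
$$\pi u=\pi\tilde u,\qquad u\alpha\in L(\mathbf{SUP}),\qquad \tilde u\alpha\in L(\mathbf R)-L(\mathbf{SUP}),\qquad |u|_\sigma\le|\tilde u|_\sigma .$$

A controller might try to tell $u$ from $\tilde u$ by withholding earlier events until more signals arrive. With one channel this cannot succeed.

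**Lemma 2.** *Let $k=1$. If $(u,\tilde u,\alpha)$ is an inversion and $d\ge|u|_{tick}$, then no local controller is $d$-robust.*

The proof is in Appendix B. When there is no inversion, it suffices to store one number for each state of $\mathbf{SUP}$. The construction is a truncated form of the weighted subset construction [13]. We put $\min\emptyset=\infty$.

**Algorithm 2** (for $k=1$ and finite $d$)

1. For $f:X\to\{0,\dots,h\}\cup\{\infty\}$ define
$$\mathrm{cl}(f)(x'):=\min\{f(x)+j:\ j\ge0,\ \xi(x,\sigma^j)=x',\ f(x)+j\le h\}.$$
2. Take these maps as states. Start at $\mathrm{cl}(f_0)$, where $f_0$ is $0$ at $x_0$ and $\infty$ elsewhere.
3. On $\sigma'$, move from $f$ to $\mathrm{cl}(\max(f-1,0))$. On any other event $\beta$, move to $\mathrm{cl}(f_\beta)$, where $f_\beta(x'):=\min\{f(x):\xi(x,\beta)=x'\}$.
4. For $\alpha\in\Delta$, keep the $\alpha$-transition at $f$ only if $\xi(x,\alpha)$ is defined for some $x$ with $f(x)=0$.

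We also use a result of Chistikov et al. [14, Theorem 2.1 and Corollary 2.3]. Consider a system with $N$ control states and one nonnegative counter, initially zero, that changes by at most one per step. Any reachable control state can be reached within $14N^2$ steps. If it can be reached with counter zero, then that too can be done within $14N^2$ steps.

**Proposition 2.** *For a system with one channel, $d^*=\infty$ iff there is no inversion. This is decidable in time polynomial in the sizes of $\mathbf R$ and $\mathbf{SUP}$. Moreover, exactly one of the following holds:*

*(i) $M(d)=\infty$ for all large $d$;*

*(ii) $M(\infty)<\infty$, so that $M$ is bounded;*

*(iii) for every finite $d$,*
$$\frac{\sqrt d}{4\,n\,n_R}\ \le\ M(d)\ \le\ \bigl(b(d+1)+2\bigr)^n .$$

*Proof:* An inversion gives (i), by Lemma 2. Suppose there is none, and let $\mathbf{LOC}$ be the output of Algorithm 2. Its state $f$ after $v\in L(\mathbf{LOC})$ has two properties.

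(a) If $f(x)<\infty$, then some $u\in L(\mathbf{SUP})$ satisfies $\xi(x_0,u)=x$, $\pi u=\pi v$ and $|u|_\sigma\le|v|_{\sigma'}+f(x)$.

(b) If $s$ is a $d$-history with view $v$, then $f(\xi(x_0,Ps))\le p(s)$.

Property (a) follows by induction on $v$. Closure appends $\sigma^j$ to a witness $u$, and an event $\beta$ appends $\beta$. A signal raises $|v|_{\sigma'}$ by one and lowers $f$ by at most one.

Property (b) follows by induction on $s$. For an appended $\sigma$, use $\mathrm{cl}(f)=f$ and $p(s\sigma)\le h$. For an appended $\sigma'$, use $p(s)\ge1$. For any other event, use the definition of $f_\beta$.

Now (b) gives (C). For (S), suppose that $\alpha$ is enabled after the view $v$ of a $d$-history $s$. By (a) there is $u$ with $u\alpha\in L(\mathbf{SUP})$, $\pi u=\pi Ps$ and $|u|_\sigma\le|v|_{\sigma'}\le|Ps|_\sigma$. A violation of (S) would make $(u,Ps,\alpha)$ an inversion. Hence $d^*=\infty$ and $M(d)\le(h+2)^n$.

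Suppose further that (ii) fails, and take a $d$-robust controller with $M(d)$ states. It is not $\infty$-robust. The histories whose views it permits are the paths of a one-counter system. The counter is the backlog, and the $N=n\,n_RM(d)$ control states record the states of $\mathbf{SUP}$, $\mathbf R$ and the controller.

A violation of (S) means reaching one of certain control states. A violation of (C) means reaching one of certain control states with counter zero. By [14], some violating history has length at most $14N^2$. It is not a $d$-history, so $d<14N^2$. This gives the lower bound in (iii). The three cases are clearly exclusive.

To find an inversion, form a graph on triples $(x,\tilde x,\tilde q)$. Here $x$ follows $u$ in $\mathbf{SUP}$, while $\tilde x$ and $\tilde q$ follow $\tilde u$ in $\mathbf{SUP}$ and $\mathbf R$. Events other than $\sigma$ move all three components, with weight $0$. Event $\sigma$ moves either $x$, with weight $1$, or $(\tilde x,\tilde q)$, with weight $-1$. A vertex is a target if some $\alpha\in\Delta$ is defined at $x$ and $\tilde q$ but not at $\tilde x$.

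An inversion exists iff some path from the initial vertex to a target has weight at most $0$. Delete the vertices that lie on no path from the initial vertex to a target. The Bellman–Ford algorithm then decides the question, a negative cycle giving a positive answer. ∎

## V. Multiple Channels: Superexponential State Cost and Undecidability

### A. From Counter Nets to Supervisors

With two channels, two strings can have incomparable message counts. A controller that waits for either string to settle will then rule out the other. It must act sooner only if a third string, with counts below both, may already have settled. We use such third strings to force the controller through a computation.

A *counter net* is a finite nondeterministic automaton over an alphabet $\Gamma$ in which each transition carries an *effect* in $\{0,\pm e_1,\dots,\pm e_k\}$. Transitions entering an accepting state must have effect $0$. A *path* starts at an initial state, and its *values* are the partial sums of its effects in $\mathbb Z^k$.

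A nonempty word is *$m$-accepted* if it labels a path whose values stay in $\{0,\dots,m\}^k$ and which ends at an accepting state with value $0$. It is *accepted* if it is $m$-accepted for some $m$.

**Definition 4.** A set $W\subseteq\Gamma^*$ is *$m$-saturated* if $\epsilon\in W$, and $w\gamma\in W$ whenever $w\in W$, $\gamma\in\Gamma$ and $w\gamma$ is $m$-accepted. It is *saturated* if it is $m$-saturated for every $m$.

**Lemma 3.** *Let $k\ge2$. From a counter net and a regular language $F\subseteq\Gamma^+$ one can compute a two-agent system, with $k$ channels and $\Delta=\{\alpha\}$, that has the following properties.*

*(a) If $d\ge4k(m+2)$ and $M(d)<\infty$, then some $m$-saturated set disjoint from $F$ is the closed behavior of a deterministic generator with at most $M(d)$ states.*

*(b) If some saturated set $W$ is disjoint from $F$, then there is an $\infty$-robust local controller. It can be chosen finite if $W$ is regular.*

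The proof is in Appendix C. Under the hypothesis of (b), Proposition 1 gives $d^*=\infty$.

### B. The Upper Bound Is Attained

We force the controller to store a $k$-dimensional table of bits and later answer a query about any entry. The final counting step is the familiar one for the index problem in one-way communication complexity [15].

**Proposition 3.** *For each $k\ge2$ there is a two-agent system with $k$ channels such that $d^*=\infty$ and, for all finite $d\ge12k$,*
$$\log_2M(d)\ \ge\ \bigl(\lfloor d/(4k)\rfloor-1\bigr)^k-1 .$$
*For this system $\log_2M(d)=\Theta(d^k)$.*

*Proof:* Let $t$ range over $\{0,1\}$ and $l$ over $\{1,\dots,k\}$. The alphabet $\Gamma$ consists of *data letters* $[t,l]$, letters $dec_l$, and letters $ask_1$, $ask_0$. Put $F:=\Gamma^*ask_0$.

The net has states $idle$, $wait$, $done$, $(t,l)$ and $(t,*)$. The initial state is $idle$, and the accepting states are $idle$ and $done$. The transitions are as follows.

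| From | Letter | Effect | To |
|---|---|---|---|
| $idle$ | $[t,l]$ or $dec_l$ | $0$ | $idle$ |
| $idle$ | $[t,l]$ | $e_l$ | $(t,l)$ |
| $(t,l)$ | $[t',l']$ with $l'\ge l$ | $e_{l'}$ | $(t,l')$ |
| $(t,l)$ | $[t',l']$ with $l'<l$ | $0$ | $(t,l)$ |
| $(t,l)$ or $(t,*)$ | $dec_{l'}$ | $-e_{l'}$ | $(t,*)$ |
| $(1,*)$ | $ask_1$ | $0$ | $done$ |
| $(0,*)$ | $ask_1$ | $0$ | $wait$ |
| $wait$ | $ask_0$ | $0$ | $done$ |

Consider a data word $x=[t_1,l_1]\cdots[t_N,l_N]$. The *address* $A_j$ of position $j$ is the value, at the end of $x$, of the path that leaves $idle$ at $j$. That path adds $e_{l_q}$ at position $q\ge j$ exactly when $l_q=\max(l_j,\dots,l_q)$.

Put $A_{N+1}=0$. Then $A_j$ is obtained from $A_{j+1}$ by adding one to coordinate $l_j$ and resetting coordinates $1,\dots,l_j-1$ to zero. So $A_j$ exceeds $A_{j+1}$ in the lexicographic order with coordinate $k$ most significant. In particular, distinct positions have distinct addresses.

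Let $y$ be a nonempty word in the letters $dec_l$, and let $a$ be its vector of letter counts. Then $xy\,ask_1$ is accepted iff some position of $x$ has address $a$ and bit $1$. Likewise, $xy\,ask_1ask_0$ is accepted iff some position has address $a$ and bit $0$. These two words are therefore never both accepted.

Every accepted word of $F$ has the form $xy\,ask_1ask_0$. Hence the set of words all of whose nonempty prefixes are accepted is disjoint from $F$. This set is saturated, so the system given by Lemma 3 has $d^*=\infty$.

Now put $m:=\lfloor d/(4k)\rfloor-1\ge2$ and $N:=m^k-1$. Choose $l_N,\dots,l_1$ in turn, letting $l_j$ be the first coordinate in which $A_{j+1}$ is less than $m-1$. The addresses then count in base $m$, and run through all nonzero $a\in\{0,\dots,m-1\}^k$. Varying the bits gives $2^N$ data words $x$.

Let $W$ be the $(m-1)$-saturated set given by Lemma 3(a), and put $y_a:=dec_1^{a_1}\cdots dec_k^{a_k}$. The path that stays at $idle$ shows that $xy_a\in W$. The path that selects address $a$ has all its values between $0$ and $a$.

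If the bit at $a$ is $1$, it follows that $xy_a\,ask_1\in W$. If the bit is $0$, then $xy_a\,ask_1\notin W$, since otherwise $xy_a\,ask_1ask_0\in W\cap F$. The $2^N$ words $x$ thus lead to distinct states in any deterministic generator of $W$. So $M(d)\ge2^N$, and Proposition 1 supplies the matching upper bound. ∎

### C. The Best Delay Bound Is Not Computable

In the next proof, each counter of a machine is checked by a separate path that the controller cannot see. This device is familiar from games with imperfect information [16].

**Proposition 4.** *Fix $k\ge2$. For two-agent systems with $k$ channels:*

*(i) it is undecidable whether $d^*=\infty$;*

*(ii) it is undecidable whether $M(\infty)<\infty$;*

*(iii) no total computable function of the system bounds $d^*$ whenever $d^*$ is finite.*

*Proof:* Take a deterministic two-counter machine started with both counters zero [17]. View its program as a graph with edges of types $inc_c$, $dec_c$ and $zero_c$, for $c=1,2$. Let $\Gamma$ be the set of edges. All walks below begin at the start vertex. A walk is *valid* if it is a prefix of the machine's computation.

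By emptying the counters before halting, we arrange that on every walk to the halting vertex the last operation on each counter is a zero test. Let $F$ be the set of walks to that vertex.

The net consists of three copies of the graph, each state carrying a flag for acceptance. In copy $0$ all effects are zero, and an accepting state is entered exactly on the edges that are not zero tests. In copy $c\in\{1,2\}$, edges of types $inc_c$ and $dec_c$ have effects $e_1$ and $-e_1$, and all other effects are zero. There an accepting state is entered exactly on edges of type $zero_c$.

Thus only walks are accepted, and a nonempty walk not ending in a zero test is always accepted. A walk ending in $zero_c$ is accepted iff the running total of counter $c$ has never been negative and is now zero. Apply Lemma 3.

Suppose the machine halts, with largest counter value $m$. Every nonempty prefix of its computation is $m$-accepted, so every $m$-saturated set meets $F$. By Lemma 3(a), $M(d)=\infty$ for $d\ge4k(m+2)$. Hence $d^*<\infty$ and $M(\infty)=\infty$.

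Suppose the machine does not halt. Let $W$ consist of two kinds of words:

- the valid walks;
- the words $w\gamma w'$ in which $w$ is valid, $\gamma$ continues $w$ by decrementing a counter $c$ that is zero, and $w'\in\Gamma^*$ has no edge of type $zero_c$.

An accepted one-letter extension of a valid walk is valid or of the second kind. An accepted one-letter extension of a word of the second kind cannot end in $zero_c$, because that total has been negative. So $W$ is saturated.

No valid walk lies in $F$. No word of the second kind does either, since its last operation on $c$ is not a zero test. Lemma 3(b) and Proposition 1 give $d^*=\infty$. Since halting is undecidable, this proves (i).

If the machine repeats a configuration, it visits only finitely many, and $W$ is regular. Then $M(\infty)<\infty$ by Lemma 3(b). A decision procedure for (ii) would therefore separate halting machines from machines that repeat a configuration. This is impossible. Indeed, the computations that stop with answer $0$ and those that stop with answer $1$ are recursively inseparable [18]. A two-counter simulation can be made to halt on answer $0$ and to enter a bounded loop on answer $1$.

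Finally, suppose $B$ were a bound as in (iii). Then $d^*=\infty$ iff $M(B+1)<\infty$, which is decidable by Remark 1. This contradicts (i). ∎

## VI. Case Study: A Batch Gate

### A. Model Description

A feeder delivers a batch of parts of $r$ types, and the passage of a part of type $j$ is the event $a_j$. The feeder selects one type $i$ for inspection and sends a pulse $\sigma$ after each part of that type. It sends one more pulse if the batch passes. It then closes the batch with the event $q_i$, which reveals the selected type. The gate may open, by the event $\alpha$, only if the batch has passed. Only the pulses are delayed.

Formally, we take the system of $K_r$, the prefix closure of
$$\bigcup_{i=1}^r\Bigl(a_i\sigma+\sum_{j\ne i}a_j\Bigr)^*\,\bigl(q_i+\sigma q_i\alpha\bigr).$$
Without delay the gate needs only $O(r)$ states. It can decide at $q_i$ from the type of the last part and the number of pulses since that part.

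### B. State Cost Analysis

**Proposition 5.** *For every $r\ge1$ and every finite $d$, the system of $K_r$ satisfies*
$$\lceil d/r\rceil^r\ \le\ M(d)\ \le\ (r+1)(d+5)^r .$$

*Proof:* For the upper bound, after view $v$ the controller stores for each $i$ the number $c_i=|v|_{a_i}+1-|v|_{\sigma'}$. If $c_i$ leaves $\{0,\dots,d+3\}$, it is permanently replaced by a blank. The controller also stores the last $q_i$, if any, not yet followed by $\alpha$. It enables $\alpha$ iff some $q_i$ is stored and $c_i=0$.

Along a $d$-history $s$ with selected type $i$, we have $|s|_\sigma-|s|_{a_i}\in\{-1,0,1\}$ and $p(s)\le d+1$. So $c_i$ is never blanked. After $q_i$ it equals $p(s)$ if the batch has passed, and $p(s)+1$ otherwise. This gives (S) and (C).

For the lower bound, let $m:=\lceil d/r\rceil-1$. For $y\in\{0,\dots,m\}^r$ put
$$v_y:=(tick\ a_1)^{y_1}\cdots(tick\ a_r)^{y_r}\,tick .$$
This string has at most $rm+1\le d$ ticks. Suppose $y_i<\tilde y_i$, and let $z:=q_i\,(\sigma')^{y_i+1}$. Then $v_yz$ is the view of a settled $d$-history in which the batch has passed, while $v_{\tilde y}z$ is the view of a $d$-history in which it has failed. A $d$-robust controller must enable $\alpha$ after the first and disable it after the second. So the $(m+1)^r$ strings $v_y$ lead to distinct states. ∎

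Every positive integer degree thus occurs in case (iii) of Proposition 2. The example also shows that $d^*=\infty$ does not imply $M(\infty)<\infty$.

## VII. Conclusions

We have studied the state cost of delay-robustness for one disabling controller fed by $k$ overflow-free channels. When each finite delay can be tolerated, one channel costs either constant or logarithmic memory. For $k\ge2$ the worst case is of order exactly $d^k$ bits. A second channel also turns the question whether each finite delay can be tolerated from a shortest-path problem into an undecidable one.

Two questions about one channel remain open. We do not know whether the lower bound $\sqrt d$ in Proposition 2(iii) can be raised to order $d$, or whether one can decide between cases (ii) and (iii). Redesign of preemptors, marking by the receiver, and simultaneous delays to several agents are not covered here.

## Appendix A: Proof of Lemma 1

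A string $s$ lies in $L(\mathbf{SUP}'_d)$ iff $Ps\in L(\mathbf R)$, $Vs\in L(\mathbf{LOC})$, and the channels permit $s$. It is marked iff, in addition, the channels are empty and $Ps\in L_m(\mathbf R)$.

(Only if) Let $s$ be a $d$-history with $Vs\in L(\mathbf{LOC})$. Then $s\in L(\mathbf{SUP}'_d)$ by (1). Under the hypotheses of (S) we have $s\alpha\in L(\mathbf{SUP}'_d)$, and (4) gives the conclusion.

Under the hypotheses of (C), nonblocking gives $w$ with $(Ps)\alpha w\in L_m(\mathbf{SUP})$. By (5) there is $v$ with $Pv=\alpha w$ and $sv\in L_m(\mathbf{SUP}'_d)$. The channels are empty after $s$, so $v$ cannot begin with a signal event. It therefore begins with $\alpha$, and $(Vs)\alpha\in L(\mathbf{LOC})$.

(If) Induction on length, using (2) and (S), gives $PL(\mathbf{SUP}'_d)\subseteq L(\mathbf{SUP})$. Then (3) gives $PL_m(\mathbf{SUP}'_d)\subseteq L_m(\mathbf{SUP})$.

Let $s\in L(\mathbf{SUP}'_d)$ and $(Ps)w\in L(\mathbf{SUP})$. Extend $s$ by alternately emptying the channels and executing the next event of $w$, and empty the channels once more at the end. Each step is possible. By (1), $\mathbf R$ permits $w$. Empty channels refuse no event of $\Sigma$. The controller can refuse only events of $\Delta$, and by (C) it refuses none here.

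We obtain a settled $sv\in L(\mathbf{SUP}'_d)$ with $Pv=w$, which is marked if $(Ps)w\in L_m(\mathbf{SUP})$. This proves (5). Taking $s=\epsilon$ gives the remaining inclusions in (4). ∎

## Appendix B: Proof of Lemma 2

Write $(\pi u)\alpha=w_1\alpha_1\cdots w_m\alpha_m$, where each $\alpha_j\in\Delta$ and no $w_j$ contains an event of $\Delta$. For $1\le j\le m$ let
$$Y_j:=\{y\in L(\mathbf{SUP}):\pi y=w_1\alpha_1\cdots\alpha_{j-1}w_j\},$$
$$g_j:=\min\{|y|_\sigma:\ y\in Y_j,\ y\alpha_j\in L(\mathbf{SUP})\},$$
and put $g_0:=0$. Each $g_j$ is finite, as witnessed by a prefix of $u$.

If $y\in Y_j$ and $q<j$, the prefix of $y$ preceding $\alpha_q$ is a candidate in the definition of $g_q$. It therefore contains at least $g_q$ occurrences of $\sigma$. In particular $g_0\le g_1\le\dots\le g_m$. Define
$$v_j:=w_1(\sigma')^{g_1-g_0}\alpha_1\cdots\alpha_{j-1}\,w_j(\sigma')^{g_j-g_{j-1}} .$$

Let $y\in Y_j$ satisfy $|y|_\sigma\ge g_j$. Insert $g_q-g_{q-1}$ signals immediately before $\alpha_q$ for each $q<j$, and append $g_j-g_{j-1}$ signals. By the preceding paragraph, signals never outnumber transmissions. The result $\hat y$ is thus a history with view $v_j$. It has at most $d$ ticks, so it is a $d$-history, and it is settled if $|y|_\sigma=g_j$.

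Suppose $\mathbf{LOC}$ is $d$-robust. We show by induction that $v_j\alpha_j\in L(\mathbf{LOC})$. First $v_j\in L(\mathbf{LOC})$, because it extends $v_{j-1}\alpha_{j-1}$ (or $\epsilon$, if $j=1$) by events outside $\Delta$. Then apply (C) to $\hat y$ for a string $y$ attaining the minimum $g_j$.

Finally, $\tilde u\in Y_m$ and $|\tilde u|_\sigma\ge|u|_\sigma\ge g_m$. So $\tilde u$ also yields a $d$-history with view $v_m$. Since $v_m\alpha\in L(\mathbf{LOC})$, that history violates (S). ∎

## Appendix C: Proof of Lemma 3

*Construction.* Consider a path of the net, labeled $w=\gamma_1\cdots\gamma_N$, with values $a_1,\dots,a_N\in\mathbb Z^k$ and $a_0=0$. Its *offsets* are
$$o_j:=\begin{cases}a_j&\text{if transition $j$ enters an accepting state,}\\ a_j+\mathbf 1-e_l&\text{if transition $j$ has effect $-e_l$,}\\ a_j+\mathbf 1&\text{otherwise.}\end{cases}$$
Every word $w\in\Gamma^*$ is also given two *constant* offset sequences: $o_j=e_1$ for all $j\ge1$, and $o_j=e_2$ for all $j\ge1$. In every case put $o_0:=0$. Each coordinate of $o_j-o_{j-1}$ lies between $-2$ and $2$.

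For $y\in\mathbb N^k$ write $\sigma^y:=\sigma_1^{y_1}\cdots\sigma_k^{y_k}$. The *script* of $w$ with offsets $(o_j)$ is
$$\prod_{j=1}^{N}\ \sigma^{\,2\cdot\mathbf 1+o_j-o_{j-1}}\ \gamma_j\ \alpha .$$
We call its factors *rounds*. The vector of transmission counts after round $j$ is $2j\cdot\mathbf 1+o_j$.

Let $T_1(w)$ and $T_2(w)$ be the scripts with constant offsets $e_1$ and $e_2$. For $w\in F$, and with a new event $end$, put
$$bad(w):=T_1(w)\,\sigma^{2\cdot\mathbf 1-e_1}\,end,\qquad good(w):=T_2(w)\,\sigma^{2\cdot\mathbf 1-e_2}\,end .$$
Both strings have an extra round with offset $0$.

Let $K$ be the prefix closure of all scripts together with the strings $bad(w)$ and $good(w)\alpha$, for $w\in F$. Paths are not required to have nonnegative values, and for a path $o_j-o_{j-1}$ depends only on two consecutive transitions. Hence $K$ is effectively regular. Take the system of $K$.

Every string of $K$ containing $end\,\alpha$ has first offset $e_2$. So $bad(w)\alpha\notin K$.

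*Proof of (a).* Define a morphism $\varphi$ on $\Gamma^*$ by
$$\varphi(\gamma):=tick^{4k}\,(\sigma_1')^2\cdots(\sigma_k')^2\,\gamma\,\alpha .$$

Take a script of $w$ whose offsets lie in $\{0,\dots,m+1\}^k$. Each round has at most $4k$ transmissions. Put a $tick$ before each transmission. After the last transmission of the round, add ticks until the round has $4k$. Then insert $(\sigma_1')^2\cdots(\sigma_k')^2$ just before $\gamma_j$.

The backlog at the end of round $j$ is $o_j\ge0$, so the result is a history with view $\varphi(w)$. A message sent in round $j$ has serial number at most $2j+m+1$ in its channel. It is therefore delivered by round $j+m+1$, unless the string ends first. Its age never exceeds $4k(m+2)\le d$, so we have a $d$-history. The same procedure applies to $good(w)$ and $bad(w)$.

Let $\mathbf{LOC}$ be $d$-robust with $M(d)$ states, and let
$$W:=\{w\in\Gamma^*:\varphi(w)\in L(\mathbf{LOC})\}.$$
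This set contains $\epsilon$, and it is the closed behavior of a deterministic generator on the states of $\mathbf{LOC}$.

Let $w\in W$, and let $w\gamma$ be $m$-accepted. An accepting path has offsets in $\{0,\dots,m+1\}^k$, the last being $0$. Its $d$-history, cut before the final $\alpha$, is settled and has its view in $L(\mathbf{LOC})$. By (C), $w\gamma\in W$. So $W$ is $m$-saturated.

Suppose $w\in W\cap F$. Then $good(w)$ and $bad(w)$ give settled $d$-histories with the same view, and this view lies in $L(\mathbf{LOC})$. Condition (C) requires $\alpha$ to be enabled after it, while (S) forbids this. Hence $W\cap F=\emptyset$.

*Proof of (b).* The controller stores four items:

- the word $w$ of letters of $\Gamma$ seen before the last $\alpha$, up to Nerode equivalence for $W$;
- the last letter $\gamma\in\Gamma\cup\{end\}$ seen since the last $\alpha$, if any;
- the vector $y\in\{0,1,2,3\}^k$ of signals received since the last $\alpha$, each count capped at $3$;
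- a mode, which is *open*, *yes* or *no*.

Initially $w=\epsilon$, no letter is stored, $y=0$, and the mode is *open*. The state set is finite if $W$ is regular.

Event $\alpha$ is disabled when no letter is stored. In mode *open* it is enabled iff $\gamma\in\Gamma$ and
$$\text{some } y_l=3,\qquad\text{or}\qquad y=2\cdot\mathbf 1\ \text{ and }\ w\gamma\in W .$$
When $\alpha$ occurs in mode *open*, the mode becomes *no* if $y_1=3$. It becomes *yes* if $y_1<3$ and some other $y_l=3$. Otherwise it stays *open*. Modes *yes* and *no* are permanent. In both, $\alpha$ is enabled for every $\gamma\in\Gamma$. For $\gamma=end$, it is enabled exactly in mode *yes*.

Let $s$ be a history whose view the controller permits. With ticks erased, $Ps$ is a prefix of one of the strings that generate $K$. Fix such a string, with offsets $(o_q)$. If no letter is stored, then both the controller and $\mathbf{SUP}$ refuse $\alpha$. So assume that $j$ rounds are complete and that the letter $\gamma$ of round $j+1$ is stored.

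If the mode is still *open* after round $q$, then exactly $2q\cdot\mathbf 1$ signals have arrived by the end of that round, whence $o_q\ge0$. Moreover $\gamma_1\cdots\gamma_q\in W$. If the mode changes in round $q$ with $y_l=3$, then coordinate $l$ of $o_q$ is positive. Consequently, mode *no* rules out the constant offsets $e_2$, and mode *yes* rules out the constant offsets $e_1$.

Condition (S) could fail only after a string $bad(w)$. There the mode is not *yes*, so $\alpha$ is disabled.

In modes *yes* and *no*, condition (C) could fail only after a string $good(w)$ in mode *no*. That combination has been ruled out.

It remains to check (C) in mode *open*. Here $w\in W$, so $w\notin F$ and $\gamma\ne end$. Let $s$ be settled. Then exactly $2\cdot\mathbf 1+o_{j+1}$ signals have arrived in the current round. If $o_{j+1}$ has a positive coordinate, then some $y_l=3$ and $\alpha$ is enabled.

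Otherwise the offsets come from a path of the net. We claim that $a_q\ge0$ for all $q\le j$. A coordinate $l$ decreases only at a transition $q$ with effect $-e_l$. At such a transition $a_q$ and $o_q$ agree in coordinate $l$, and $o_q\ge0$. This proves the claim.

If transition $j+1$ did not enter an accepting state, then $o_{j+1}$ would be positive in every coordinate that the transition does not decrement. Such a coordinate exists because $k\ge2$. So the transition does enter an accepting state, and $o_{j+1}=a_{j+1}=a_j\ge0$. Having no positive coordinate, this vector is $0$.

Thus $w\gamma$ is accepted and $y=2\cdot\mathbf 1$. Saturation gives $w\gamma\in W$, so $\alpha$ is enabled. By Lemma 1 the controller is $\infty$-robust. ∎

## References

[1] K. Cai and W. M. Wonham, "Supervisor localization: a top-down approach to distributed control of discrete-event systems," *IEEE Trans. Autom. Control*, vol. 55, no. 3, 2010.

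[2] R. Zhang, K. Cai, Y. Gan, Z. Wang, and W. M. Wonham, "Supervision localization of timed discrete-event systems," *Automatica*, vol. 49, no. 9, 2013.

[3] R. Zhang, K. Cai, Y. Gan, and W. M. Wonham, "Distributed supervisory control of discrete-event systems with communication delay," arXiv:1207.5072.

[4] R. Zhang, K. Cai, Y. Gan, and W. M. Wonham, "Delay-robustness in distributed control of timed discrete-event systems based on supervisor localization," arXiv:1312.0821.

[5] B. A. Brandin and W. M. Wonham, "Supervisory control of timed discrete-event systems," *IEEE Trans. Autom. Control*, vol. 39, no. 2, 1994.

[6] F. Lin, "Control of networked discrete event systems: dealing with communication delays and losses," *SIAM J. Control Optim.*, vol. 52, no. 2, 2014.

[7] R. Zhang and K. Cai, "Supervisor localization of timed discrete-event systems under partial observation and communication delay," arXiv:1603.02023.

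[8] A. Rashidinejad, M. Reniers, and M. Fabian, "Networked supervisory control synthesis of timed discrete-event systems," arXiv:2102.09255.

[9] S. Tripakis, "Decentralized control of discrete-event systems with bounded or unbounded delay communication," *IEEE Trans. Autom. Control*, vol. 49, no. 9, 2004.

[10] G. Kalyon, T. Le Gall, H. Marchand, and T. Massart, "Synthesis of communicating controllers for distributed systems," in *Proc. IEEE CDC-ECC*, 2011.

[11] M. Fränzle, S. Winter, and M. Zimmermann, "Strategies resilient to delay: games under delayed control vs. delay games," arXiv:2310.01010.

[12] K. Rudie and W. M. Wonham, "The infimal prefix-closed and observable superlanguage of a given language," *Systems & Control Letters*, vol. 15, 1990.

[13] M. Mohri, "Finite-state transducers in language and speech processing," *Computational Linguistics*, vol. 23, no. 2, 1997.

[14] D. Chistikov, W. Czerwiński, P. Hofman, M. Pilipczuk, and M. Wehar, "Shortest paths in one-counter systems," *Logical Methods in Computer Science*, vol. 15, no. 1, 2019; arXiv:1510.05460.

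[15] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[16] A. Degorre, L. Doyen, R. Gentilini, J.-F. Raskin, and S. Toruńczyk, "Energy and mean-payoff games with imperfect information," in *Proc. CSL*, 2010.

[17] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[18] H. Rogers, Jr., *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
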